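\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathcal{V}}

\title{\LARGE \bf Elementary Proofs and a Counterexample for the
Decentralized Adaptive Navigation of Mobile Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the navigation theorem of Verginis
and Dimarogonas for teams of mobile manipulators. For positive gains and a
barrier potential with compact sublevel sets, safety and convergence to the
critical set follow from two integrations of the equation of motion. The
agents then reach their regions from almost all initial states, provided
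that the undesired critical points attract a null set under the closed loop.
The original proof uses its hypothesis in this sense. A counterexample shows
that the same hypothesis on the gradient flow is insufficient. Finally, we
prove almost global convergence, without invariant manifold theory, when the
data are smooth, the undesired critical points are nondegenerate saddles,
and the initial adaptive gains dominate any negative friction.
\end{abstract}

\section{INTRODUCTION}

Temporal logic planning for a team of robots relies on controllers that
move each robot safely between regions of interest. Verginis and
Dimarogonas \cite{VD17} proposed such a controller for mobile manipulators
with uncertain Lagrangian dynamics. It combines decentralized potential
functions with adaptive damping. Their Theorem~1 asserts that the motion is
safe, that all signals are bounded, and that the transitions are completed
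from almost all initial conditions.

The proof in \cite{VD17} applies LaSalle's invariance principle and refers
to Koditschek for the measure-zero claim. Koditschek showed that a
dissipative mechanical system with a Morse potential inherits the limit
behavior of the gradient flow \cite{Kod89,Kod91}. A recent account, based on
the stable manifold theorem, is given in \cite{WKK23}. An adaptive gain adds
neutral directions to the dynamics. For a related controller, \cite{VD20}
handles these through LaSalle's principle, Barbalat's lemma, an eigenvalue
analysis and a center manifold reduction.

In this work we replace these tools by direct estimates.
Theorem~\ref{th:main} is the theorem of \cite{VD17}, with the hypotheses that
its proof uses made explicit: positive gains, compact sublevel sets, and null
regions of attraction \emph{for the closed loop}. We keep the energy estimate
of \cite{VD17} and replace the invariance argument by the observation that a
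persistent force would make the velocity unbounded.

The hypothesis on regions of attraction can also be read as a condition on
the gradient flow. We do not prove the theorem under that reading, because
the properties of the potentials listed in \cite{VD17} then do not imply it
(Proposition~\ref{pr:counter}). Theorem~\ref{th:saddle} supplies a
replacement that assumes nothing about regions of attraction. It requires
smooth data, nondegenerate saddles and a lower bound on the initial adaptive
gains, and its proof uses one quadratic form and Fubini's theorem.

The ingredients have classical origins. Integration over receding time
windows is familiar from integral invariance principles \cite{BM95} and
gradient-like systems \cite{HJ15}. An energy with a small cross term is
Chetaev's device for proving instability; see \cite{BKMR94}. We apply it to
the difference of two solutions, as with the cone conditions of invariant
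manifold theory. The passage from local to global saddle avoidance is the
usual one; see \cite{MB26}. The counterexample uses the known fact that
indefinite damping can stabilize a statically unstable system \cite{Udw}.

Section~\ref{sec:prel} contains the preliminaries and Section~\ref{sec:PF}
states the problem. The theorems are proved in Section~\ref{sec:main},
the counterexample is given in Section~\ref{sec:counter}, and
Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$s_+=\max\{s,0\}$. A \emph{null set} is a set of Lebesgue measure zero. A
\emph{limit point} of a curve $q(t)$ is the limit of a sequence $q(t_k)$ with
$t_k\to\infty$.

\subsection{Limit Points of Second-Order Motions}

\begin{proposition}\label{pr:force}
Let $F$ be a continuous vector field on an open set $\D\subseteq\R^d$, and
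let $q:[t_0,\infty)\to\D$ be $C^2$. Suppose that $\dot q$ is bounded and
square integrable, and that $\|\ddot q-F(q)\|\le C\|\dot q\|$ for a constant
$C$. Then $F(\bar q)=0$ at every limit point $\bar q\in\D$ of $q$.
\end{proposition}

\begin{proof}
Let $q(t_k)\to\bar q$ with $t_k\to\infty$, and fix $T>0$. By the
Cauchy--Schwarz inequality,
\[
\int_{t_k}^{t_k+T}\|\dot q\|\,dt\le
\Big(T\int_{t_k}^{\infty}\|\dot q\|^2dt\Big)^{1/2}\to0 .
\]
Hence $q\to\bar q$ uniformly on $[t_k,t_k+T]$, and integrating $\ddot q$ over
this interval gives $\dot q(t_k+T)-\dot q(t_k)\to TF(\bar q)$. Thus
$T\|F(\bar q)\|\le2\sup\|\dot q\|$ for every $T$, so $F(\bar q)=0$.
\end{proof}

\section{PROBLEM FORMULATION}\label{sec:PF}

Each agent $i\in\V=\{1,\dots,N\}$ has coordinates $q_i\in\R^n$, velocity
$v_i=\dot q_i$, and dynamics
\begin{equation}\label{eq:dyn}
M_i(q_i)\dot v_i+N_i(q_i,v_i)v_i+g_i(q_i)+f_i(q_i,v_i)=\tau_i .
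\end{equation}
The inertia matrix $M_i$ is $C^1$, symmetric and positive definite. The terms
$N_i,g_i,f_i$ are continuous, and $\dot M_i-2N_i$ is skew-symmetric. Symbols
without the index $i$ denote stacked vectors or block diagonal matrices.

\begin{assumption}\label{as:f}
There are constants $c_i>0$ such that
$\|f_i(q_i,v_i)\|\le c_i\|q_i\|\|v_i\|$ for all $q_i,v_i$ and $i\in\V$.
\end{assumption}

Agent $i$ senses a set $\mathcal N_i$ of neighbors, which depends on the
configuration. It has an initial and a target region of interest. Its
\emph{constraints} are to avoid collisions, kinematic singularities and all
other regions, to remain in the workspace, and to keep certain initial
neighbors within range. We consider only initial configurations that satisfy
the constraints and place each agent in its initial region.

\begin{problem}\label{pb}
Find bounded decentralized inputs $\tau_i$ under which every agent completes
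its \emph{transition}, that is, lies in its target region at some finite time
without having violated a constraint.
\end{problem}

The geometry enters only through the goal configurations $q_i^\star$ and the
continuous obstacle functions $\beta_i:\R^{Nn}\to\R_{\ge0}$. Let
$\D=\{q:\beta_i(q)>0,\ \forall i\in\V\}$. The following are the defining
properties of these objects in \cite{VD17}.

\begin{assumption}\label{as:geo}
(i) Agent $i$ lies in its target region whenever $q_i$ is close enough to
$q_i^\star$. (ii) A continuous motion that initially satisfies the
constraints keeps satisfying them while it stays in $\D$.
\end{assumption}

\begin{remark}
We treat (ii) as a hypothesis, as \cite{VD17} does when it requires its
potentials to be infinite at collisions. We make no claim that the particular
collision factors of \cite{VD17}, built from discriminants, fulfil it. Two
ellipsoids with projections $x^2+y^2/4\le1$ and $x^2/4+y^2\le1$ have the
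characteristic roots $1/4$, $1$, $4$, and hence a positive discriminant,
whether or not they touch.
\end{remark}

\section{MAIN RESULTS}\label{sec:main}

\subsection{Continuous Control Design}

Let $\varphi_i:\D\to\R_{\ge0}$ be $C^1$ potentials, and put
$\Phi=\sum_{i\in\V}\varphi_i$. The control and adaptation laws of
\cite{VD17} are
\begin{align}
\tau_i&=g_i-\nabla_{q_i}\varphi_i-\sum_{j\in\mathcal N_i}\nabla_{q_i}\varphi_j
-(\lambda_i+\hat c_i\|q_i\|)v_i,\label{eq:ctrl}\\
\dot{\hat c}_i&=\sigma_i\|q_i\|\|v_i\|^2 .\label{eq:adapt}
\end{align}
The state is $(q,v,\hat c)\in\D\times\R^{Nn}\times\R^N$, and ``almost all''
refers to Lebesgue measure on this space. The undesired critical set of agent
$i$ is
\[
U_i=\{q\in\D:\nabla_{q_i}\varphi_i(q)=0,\ q_i\ne q_i^\star\}.
\]
Its \emph{region of attraction} consists of the initial states of those
bounded solutions for which all limit points of $q(t)$ lie in $U_i$. We use
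the following properties, each for all $i\in\V$.

\begin{itemize}
\item[(P1)] The sets $\{q\in\D:\Phi(q)\le\ell\}$, $\ell\in\R$, are compact.
\item[(P2)] $\nabla_{q_i}\Phi=\nabla_{q_i}\varphi_i+
\sum_{j\in\mathcal N_i}\nabla_{q_i}\varphi_j$.
\item[(P3)] $\nabla_{q_i}\Phi(q)=0$ implies $\nabla_{q_i}\varphi_i(q)=0$.
\item[(P4)] The region of attraction of $U_i$ under
\eqref{eq:dyn}--\eqref{eq:adapt} is null.
\end{itemize}

These correspond to the hypotheses of \cite{VD17} as follows. Property (P1)
is the requirement that $\varphi_i\to\infty$ as $\beta_i\to0$, together with
the boundedness of $q$ that is used tacitly there. The latter holds if $\D$
is bounded or if $\varphi_i\to\infty$ as $\|q_i\|\to\infty$. Property (P2) is
the locality identity used there to differentiate the Lyapunov function, and
(P3) follows from property (iii) there. Property (P4) is property (ii), in
the sense in which the original proof applies it. That property is stated
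twice in \cite{VD17}: first for the field $-\nabla_{q_i}\varphi_i$, and then,
just before the theorem, with no flow named.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f}--\ref{as:geo}, (P1) and (P2) hold, and let
$\lambda_i,\sigma_i>0$ for all $i\in\V$.
\begin{itemize}
\item[(a)] Every maximal solution of \eqref{eq:dyn}--\eqref{eq:adapt} with
$q(t_0)\in\D$ exists for all $t\ge t_0$. Along it, each $\beta_i$ is bounded
away from zero and all closed loop signals are bounded.
\item[(b)] Every limit point of $q(t)$ is a critical point of $\Phi$.
\item[(c)] If (P3) and (P4) also hold, then from almost all initial states
every agent completes its transition, which solves Problem~\ref{pb}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda=\min_i\lambda_i$ and
$\Lambda=\mathrm{diag}\{(\lambda_i+\hat c_i\|q_i\|)I_n\}$. By (P2), the
closed loop is
\begin{equation}\label{eq:cl}
M\dot v=-\nabla\Phi(q)-Nv-f-\Lambda v .
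\end{equation}

(a) Put $E=\Phi+\frac12v^\top Mv\ge0$. Skew-symmetry,
Assumption~\ref{as:f} and \eqref{eq:adapt} give
\[
\dot E=-v^\top(\Lambda v+f)\le-\lambda\|v\|^2
-\sum_{i\in\V}\frac{(\hat c_i-c_i)\dot{\hat c}_i}{\sigma_i}.
\]
Integrating, we obtain a constant $C_0$ such that
\begin{equation}\label{eq:energy}
E(t)+\lambda\int_{t_0}^t\|v\|^2ds
+\sum_{i\in\V}\frac{(\hat c_i(t)-c_i)^2}{2\sigma_i}\le C_0 .
\end{equation}
By (P1), $q$ stays in a compact subset of $\D$. There $M$ is uniformly
positive definite, so \eqref{eq:energy} bounds $v$ as well as $\hat c$. The
state therefore stays in a compact set, and the solution is global. Since
$\beta_i>0$, $\tau_i$, $\dot v_i$ and $\dot{\hat c}_i$ are continuous
functions of the state, (a) follows.

(b) By \eqref{eq:energy}, $v$ is square integrable. By (a) and
Assumption~\ref{as:f}, the last three terms of \eqref{eq:cl} are bounded by a
constant times $\|v\|$. Apply Proposition~\ref{pr:force} with
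$F=-M^{-1}\nabla\Phi$.

(c) Exclude the $N$ null sets in (P4). For each $i$, the curve $q(t)$ then
has a limit point $\bar q\notin U_i$. By (b) and (P3) we have
$\nabla_{q_i}\varphi_i(\bar q)=0$, so $\bar q_i=q_i^\star$. By
Assumption~\ref{as:geo}, agent $i$ lies in its target region at some finite
time, and by (a) no constraint is ever violated.
\end{proof}

\begin{remark}
The statement in \cite{VD17} also admits $\sigma_i=0$, although its Lyapunov
function divides by $\sigma_i$. If $\sigma_i=0$ and $\hat c_i\ge c_i$, agent
$i$ contributes at most $-\lambda_i\|v_i\|^2$ to $\dot E$, and the proof goes
through with that index omitted from the sums. Otherwise (a) can fail.
Suppose that $\Phi$ is $C^2$ and $\|q_i\|\ge1$ on $\D$, and take $M_i=I_n$,
$N_i=0$, $\sigma_i=\hat c_i=0$ and
$f_i=-(\lambda_i+1)\min\{1,\|q_i\|\}v_i$ for all $i$. Then
$\dot v=v-\nabla\Phi$. This flow expands volume in $(q,v)$ exponentially, so
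almost no solution remains in a compact set.
\end{remark}

\subsection{Avoidance of Saddle Points}

We now replace (P3) and (P4) by conditions that can be checked on the data.
Choose constants $\underline c_i$ such that, for all $q_i,v_i$,
\begin{equation}\label{eq:onesided}
v_i^\top f_i(q_i,v_i)\ge-\underline c_i\|q_i\|\|v_i\|^2 .
\end{equation}
The choice $\underline c_i=c_i$ is always valid. If $f_i$ is a passive
friction force, one may take $\underline c_i=0$.

\begin{theorem}\label{th:saddle}
Let Assumptions \ref{as:f}--\ref{as:geo}, (P1) and (P2) hold, and let
$\lambda_i,\sigma_i>0$. Let $\Phi$ be $C^2$ and $N_i,f_i$ be $C^1$. Suppose
that at every critical point of $\Phi$ other than $q^\star$, the Hessian is
nonsingular and has a negative eigenvalue. Then, for almost all initial
states with $\hat c_i(t_0)\ge\underline c_i$ for all $i\in\V$, we have
$q(t)\to q^\star$, and every agent completes its transition.
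\end{theorem}

\begin{proof}
The closed loop is now locally Lipschitz. Let $S$ be the set of states
$(\bar q,0,\bar c)$ with $\nabla\Phi(\bar q)=0$, $\bar q\ne q^\star$ and
$\bar c_i\ge\underline c_i$ for all $i$.

\emph{Step 1: each $\bar s\in S$ is the center of a closed ball $O$ such that
the set $Z$ of states whose forward solutions stay in $O$ is null.}

Let $\bar s=(\bar q,0,\bar c)$, $\bar M=M(\bar q)$,
$H=\nabla^2\Phi(\bar q)$, $\bar\Lambda=\Lambda(\bar q,\bar c)$ and
$B=\bar\Lambda+\partial_vf(\bar q,0)+N(\bar q,0)$. The matrix $N(\bar q,0)$
is skew-symmetric. Dividing \eqref{eq:onesided} by $\|v_i\|^2$ and letting
$v_i\to0$ along rays, we therefore get $w^\top Bw\ge\lambda\|w\|^2$ for all
$w$. Write the closed loop as
\[
\bar M\dot v=-H(q-\bar q)-Bv+R,\qquad \dot{\hat c}=G .
\]
For any $\varepsilon>0$, the functions $R$ and $G$ of the state are
$\varepsilon$-Lipschitz on a small enough ball $O$ about $\bar s$. Indeed,
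$f(\cdot,0)=0$, so $R$ is the sum of a $C^1$ function whose derivative
vanishes at $\bar s$ and of $(\bar\Lambda-\bar MM^{-1}\Lambda)v$. This last
term, like each $G_i=\sigma_i(\|q_i\|v_i)^\top v_i$, is a product of two
Lipschitz functions that vanish at $\bar s$.

Let $(e,w,a)$ be the difference of two solutions that stay in $O$, and let
$\delta R,\delta G$ be the corresponding differences of $R,G$. Put
$\rho^2=\|e\|^2+\|w\|^2$ and, for $\mu>0$,
\[
W=\tfrac12w^\top\bar Mw+\tfrac12e^\top He+\mu e^\top H\bar Mw+\|a\|^2 .
\]
Differentiation gives
\begin{align*}
\dot W={}&-w^\top Bw-\mu\|He\|^2+\mu w^\top H\bar Mw-\mu e^\top HBw\\
&+(w+\mu He)^\top\delta R+2a^\top\delta G .
\end{align*}
The first line is at most
\[
-\big(\lambda-\mu\|H\bar M\|-\tfrac\mu2\|B\|^2\big)\|w\|^2
-\tfrac\mu2\|He\|^2 .
\]
Since $H$ is nonsingular, we can fix $\mu$ so small that this is at most
$-2\eta\rho^2$, with $\eta>0$. Fix also $\kappa>0$ such that
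$W\ge\|a\|^2-\kappa\rho^2$ identically.

Whenever $W<0$, we have $\|a\|^2\le\kappa\rho^2$. The second line of $\dot W$
is then at most $C\varepsilon\rho^2$, where $C$ does not depend on $O$.
Choose $O$ so that $C\varepsilon\le\eta$. Then
\[
W<0\quad\Longrightarrow\quad\dot W\le-\eta\rho^2\le(\eta/\kappa)W .
\]
A negative initial value would thus drive $W$ to $-\infty$, which is
impossible for two solutions in $O$. Hence $W\ge0$ on differences of points
of $Z$.

Now take $u$ with $u^\top Hu<0$. Since $W<0$ at every nonzero multiple of
$(u,0,0)$, each line in this direction meets $Z$ at most once. The set $Z$ is
closed, so it is null by Fubini's theorem.

\emph{Step 2: from local to global.}
Consider a solution with $\hat c_i(t_0)\ge\underline c_i$ for all $i$ and
$q(t)\not\to q^\star$. By Theorem~\ref{th:main}(a),(b), the limit points of
$q(t)$ form a connected set of critical points. Those other than $q^\star$
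are isolated, so $q(t)\to\bar q\ne q^\star$. As $q$ converges and $\ddot q$ is
bounded, $v\to0$. As each $\hat c_i$ is nondecreasing and bounded, it
converges. The solution therefore converges to a point of $S$.

The interiors of countably many of the balls from Step~1 cover $S$. Hence,
for some integer $m\ge0$, the state at time $t_0+m$ lies in one of countably
many null sets $Z$. The backward flow for time $m$ is locally Lipschitz on
its domain, so it maps null sets to null sets. The initial states under
consideration thus form a null set. For all others $q(t)\to q^\star$, and
Assumption~\ref{as:geo} gives the transitions.
\end{proof}

\section{A COUNTEREXAMPLE}\label{sec:counter}

We show that (P4) cannot be replaced by its gradient flow version, and that
the bound on $\hat c_i(t_0)$ in Theorem~\ref{th:saddle} cannot be dropped.

Take two agents in the ball of radius $5$ about the origin, with sensing
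radius $10$. There are two regions, the unit balls about $(1,0,0)$ and
$(-3,0,0)$, and both agents must move from the first to the second. Write
$q_i=(x,y,z)$, with $z\in\R^{n-2}$, and $r^2=x^2+y^2$. The base is at
$(x,y,1/4)$ for agent $1$ and at $(x,y,-1/4)$ for agent $2$, and each robot
lies within $1/10$ of its base. Joint limits confine the arm coordinates to
$\|z\|<1$, where the arm is nonsingular and free of self-collisions.

The agents can neither collide nor lose connectivity inside the workspace.
We therefore keep only the workspace factor of the obstacle function of
\cite{VD17} and add one for the joint limits:
\[
\beta_i=(\bar r^2-r^2)_+(1-\|z\|^2)_+,\qquad \bar r^2=4.9^2-1/16 .
\]
With $b(r)=(r-4)_+^3/(\bar r-r)$, let $\varphi_i=\psi(q_i)$, where
\[
\psi=\frac{r^4}{4}-\frac{7r^2}{2}+6x+30+b(r)+\frac{\|z\|^2}{1-\|z\|^2}.
\]
Let $q_i^\star=(-3,0,0)$, $M_i=I_n$, $N_i=0$, $f_2=0$, and
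\[
f_1=x\begin{bmatrix}(B_0-\lambda_1I_2)[\dot x,\dot y]^\top\\0\end{bmatrix},
\qquad B_0=\begin{bmatrix}-45&56\\-45&55\end{bmatrix}.
\]

\begin{proposition}\label{pr:counter}
For any $\lambda_i,\sigma_i>0$, this system satisfies Assumptions
\ref{as:f}--\ref{as:geo}, (P1)--(P3), and the smoothness and Hessian
conditions of Theorem~\ref{th:saddle}. Under the gradient flow
$\dot q_i=-\nabla_{q_i}\varphi_i$, each $U_i$ attracts only a null set.
Nevertheless, from a nonempty open set of initial states, agent $1$ never
leaves its initial region.
\end{proposition}

\begin{proof}
Assumption~\ref{as:f} holds because $|x|\le\|q_1\|$, and
Assumption~\ref{as:geo} holds by construction. The function $\psi$ is $C^2$
and positive, and it tends to infinity at the boundary of its bounded domain.
Together with $\varphi_i=\psi(q_i)$, this gives (P1)--(P3).

We have $\nabla_z\psi=0$ only at $z=0$, and
\[
\nabla_{(x,y)}\psi=\big(r^2-7+b'(r)/r\big)(x,y)+(6,0).
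\]
For $r>4$ the first term has norm greater than $6$. At a critical point we
thus have $r\le4$, $y=0$ and $x^3-7x+6=0$, so $x\in\{-3,2,1\}$. The Hessians
in $(x,y)$ at these points are $\mathrm{diag}\{20,2\}$,
$\mathrm{diag}\{5,-3\}$ and $\mathrm{diag}\{-4,-6\}$, and the Hessian in $z$
is $2I$. This proves the Hessian condition. Along the gradient flow, a
nonzero $y$ stays nonzero, and $\dot y=(7-r^2)y$ makes $|y|$ increase near
the two undesired points. They therefore attract only points with $y=0$.

The closed loop of agent $1$ does not involve agent $2$. Put
$\xi=(q_1-(1,0,0),v_1)$. Near $(\xi,\hat c_1)=0$,
\[
\dot\xi=A\xi+O\big((\|\xi\|+|\hat c_1|)\|\xi\|\big),\qquad
\dot{\hat c}_1=O(\|\xi\|^2),
\]
where $A$ is the matrix of the linear system
\[
\ddot p+B_0\dot p-\mathrm{diag}\{4,6\}p=0,\qquad
\ddot z+\lambda_1\dot z+2z=0,
\]
with $p=(x-1,y)$. The first equation has the characteristic polynomial
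\begin{multline*}
(s^2-45s-4)(s^2+55s-6)+2520s^2\\=(s+1)(s+2)(s+3)(s+4).
\end{multline*}
Hence $A$ is Hurwitz, and $A^\top P+PA=-I$ for some positive definite $P$.
Near the origin,
\[
\tfrac{d}{dt}\big(\xi^\top P\xi+\hat c_1^2\big)
=-\|\xi\|^2+O\big((\|\xi\|+|\hat c_1|)\|\xi\|^2\big)\le0 .
\]
Small sublevel sets of $\xi^\top P\xi+\hat c_1^2$ are thus forward invariant
neighborhoods of the origin. On them, agent $1$ lies in its initial region.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:concl}

With positive gains, compact sublevel sets and the closed loop form of its
measure-zero hypothesis, the theorem of \cite{VD17} follows from an energy
estimate and one further integration. The gradient flow form of that
hypothesis is insufficient, because the admissible uncertainties can
stabilize an undesired critical point. For smooth data and nondegenerate
saddles, initial adaptive gains that dominate any negative friction restore
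almost global convergence. We have not treated degenerate saddles, or the
construction of suitable potentials for a given workspace.

\end{document}
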